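# Approximate Diagonalization of Multidimensional State-space Models: A Sharp Quantitative Motzkin–Taussky Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model (SSM) for sequences can be made diagonal at little numerical cost, because every matrix of norm at most one lies within $\epsilon$ of a matrix with eigenvector condition number $O(n^{3/2}/\epsilon)$. This is the basis of the perturb-then-diagonalize method. An SSM for images has two commuting state matrices, which must be diagonalized in a common basis. By a 1955 theorem of Motzkin and Taussky, this is possible after an arbitrarily small perturbation. We determine the cost: the worst-case condition number $\kappa$ satisfies
$$\log\kappa=\big(\sqrt{2n}+O(1)\big)\log(1/\epsilon)+O(\sqrt n\log n).$$
The analogue of Davies' conjecture is therefore false for commuting pairs, and $\kappa$ grows exponentially in $\sqrt n$ even at a fixed small tolerance. The lower bound holds for a simple pixel buffer, and it persists if only the transfer function is to be matched. We also prove that a constant factor of extra states removes the obstruction. In any fixed number of dimensions, a stable single-input SSM with $n$ states can be approximated, uniformly in frequency, by a diagonal SSM with $O(n)$ states and polynomially bounded weights.

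## 1 Introduction

State-space layers are widely used to model long sequences [13], and they are simplest to evaluate when the state matrix is diagonal [12, 21]. Matrices designed to have long memory, however, tend to have very ill-conditioned eigenvectors. Yu, Nigmetov, Morozov, Mahoney and Erichson [22] proposed to perturb such a matrix first and diagonalize it afterwards. They put this perturb-then-diagonalize (PTD) method forward as a general remedy for ill-posed diagonalization in machine learning. Its guarantee is the theorem of Banks, Kulkarni, Mukherjee and Srivastava [3], conjectured by Davies [7]: an $n\times n$ matrix of norm at most one is within $\epsilon$ of a matrix with eigenvector condition number at most $4n^{3/2}(1+1/\epsilon)$. The essential feature is that the exponent of $1/\epsilon$ does not depend on $n$. Regularization of this kind also supports fast eigensolvers [2], and it has been derandomized [5].

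Images and videos have several axes, and a state-space layer for them has one state matrix per axis. In two dimensions, Attasi's model [1] is
$$
\begin{aligned}
h(s,t)&=A_1h(s-1,t)+A_2h(s,t-1)-A_1A_2h(s-1,t-1)+b\,u(s,t),\\
y(s,t)&=Ch(s,t),
\end{aligned}\tag{1}
$$
where $A_1,A_2\in\mathbb C^{n\times n}$ commute, $b\in\mathbb C^n$, and $C$ is a trainable readout. The S4ND layer [19] uses the special pairs $A\otimes I$, $I\otimes A'$, to which PTD applies one factor at a time. A general pair is harder, since independent perturbations of $A_1$ and $A_2$ destroy commutativity and leave no common eigenbasis.

The qualitative theory is classical. Motzkin and Taussky [17] proved that every commuting pair is a limit of simultaneously diagonalizable pairs. For three or more matrices, this fails when $n$ is large [11, 14]. Pairs are thus the one case beyond a single matrix in which Davies' question can be asked for every $n$. The closest quantitative work is by Ganesh, Koiran and Oliveira [9]. They make the Motzkin–Taussky theorem constructive in order to prove polynomial bounds on the order of degeneration of certain tensors. That order is an algebraic invariant of a fixed tensor, whereas PTD needs a norm bound that holds for all pairs at a given tolerance. To our knowledge, no such bound with a polynomial exponent was known, nor was it known that the exponent must grow with $n$.

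Let $\kappa_2(n,\epsilon)$ be the worst-case condition number needed to diagonalize a commuting pair of $n\times n$ contractions with backward error $\epsilon$. We prove that, for $n\ge2$ and $0<\epsilon\le1/140$,
$$
\frac1{720\sqrt n}\Big(\frac1{40\epsilon}\Big)^{\sqrt{2n}-5/2}\ \le\ \kappa_2(n,\epsilon)\ \le\ \Big(\frac{400n^4}{\epsilon}\Big)^{\sqrt{2n}+1}.\tag{2}
$$

**Contribution.** The results are the following.

1. We exhibit a commuting pair whose pseudospectrum cannot be broken up by any small commuting perturbation (see section 3.1). This gives the lower bound in (2). It also answers, in the negative, the analogue for pairs of the question of Davidson, Herrero and Salinas [6] about bounds independent of $n$.
2. We show that a diagonal SSM of the same size needs comparably large weights just to match the transfer function of this example (see section 3.2).
3. We prove the upper bound in (2) for every commuting pair (see section 4). The exponent of $1/\epsilon$ is thereby determined up to an additive constant.
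4. We show that enlarging the state by a constant factor restores polynomial weights, for any fixed number of axes (see section 5).

## 2 Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or a pair of matrices, and $\kappa(V)=\|V\|\|V^{-1}\|$. A *contraction* is a matrix of norm at most one. The open unit disk is $\mathbb D$, and $[X,Y]=XY-YX$. The quantity in (2) is
$$
\kappa_2(n,\epsilon)=\sup_{(A_1,A_2)}\ \inf\big\{\kappa(V):\ \|A_i-V\Lambda_iV^{-1}\|\le\epsilon,\ \Lambda_i\text{ diagonal},\ i=1,2\big\},
$$
where the supremum is over commuting contractions in $\mathbb C^{n\times n}$.

A commuting pair $(A,B)$ is *regular* if $A$ has $n$ distinct eigenvalues. In that case $A=\sum_ix_i\Pi_i$ and $B=\sum_iy_i\Pi_i$, where the $\Pi_i$ are rank-one spectral projectors and the $z_i=(x_i,y_i)$ are the *joint eigenvalues*. If we scale the $i$th column of the eigenvector matrix $V$ to have the same norm as the $i$th row of $V^{-1}$, then
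$$\kappa(V)\le\|V\|_F\|V^{-1}\|_F=\sum_i\|\Pi_i\|.\tag{3}$$
We use the Motzkin–Taussky theorem in the following form: *regular pairs are dense among commuting pairs* [17, Thm. 5].

An SSM with $d$ axes is given by commuting matrices $A_1,\dots,A_d$ and a vector $b$. Its transfer function from input to state is
$$G(\omega)=\prod_{i=1}^d(I-\omega_iA_i)^{-1}b,\qquad\omega\in\overline{\mathbb D}^d.$$
For $R\ge1$, the system is *$R$-stable* if $\|(\zeta I-A_i)^{-1}\|\le R$ for all $i$ and all $|\zeta|\ge1$.

A *diagonal system with $m$ states* has modes $z_1,\dots,z_m\in\mathbb D^d$, an input vector of ones, and a readout $W=[w_1,\dots,w_m]\in\mathbb C^{n\times m}$. Its transfer function is
$$\widehat G(\omega)=\sum_{j=1}^mw_j\prod_{i=1}^d(1-\omega_iz_{j,i})^{-1}.$$
Its *weight* is $\sum_j\|w_j\|$, and its *error* is $\sup_\omega\|G(\omega)-\widehat G(\omega)\|$. By Parseval's identity, an error of $\epsilon$ means that the diagonal system with readout $CW$ reproduces the original output to within $\epsilon\|C\|\|u\|_{\ell^2}$, for every $C$ and every input $u$. This is the uniform type of approximation advocated in [22].

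## 3 Theory of commuting perturbations: a lower bound

Let $k$ be the largest integer with $k(k+1)/2\le n$, so that $k>\sqrt{2n}-3/2$. Label $k(k+1)/2$ of the standard basis vectors as $e_{st}$, with $s,t\ge0$ and $s+t<k$. Define
$$A_1e_{st}=e_{s+1,t},\qquad A_2e_{st}=e_{s,t+1},\tag{4}$$
where $e_{st}=0$ if $s+t\ge k$. On any remaining basis vectors, let $A_1=0$ and $A_2=I$. These matrices are commuting contractions. With $b=e_{00}$, the state of (1) stores the pixels in a triangular window behind the current position.

### 3.1 A pseudospectrum that cannot be shattered

**Theorem 1.** *Let $(A_1,A_2)$ be the pair (4) and let $0<\epsilon\le1/140$. Suppose that $\tilde A_1,\tilde A_2$ commute and that $\|\tilde A_i-A_i\|\le\epsilon$ for $i=1,2$. Then*
$$\sigma_{\min}(\tilde A_1-xI)\le9(40\epsilon)^k\qquad\text{for all }|x|\le\epsilon.$$
*Consequently, every $V$ that diagonalizes $\tilde A_1$ satisfies*
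$$\kappa(V)\ge\frac{(40\epsilon)^{1-k}}{720\sqrt n}.$$

The proof is in Appendix A. The matrix $A_1$ acts as zero on the kernel of $A_2$, and as one Jordan block of size $k$ on its cokernel. Commutativity forces the two actions to have the same characteristic polynomial, and a version of this identity survives the perturbation. The eigenvalues of the zero matrix move by only $O(\epsilon)$, so those of the Jordan block are held within $O(\epsilon)$ as well. To regularize a Jordan block, they would have to move by about $\epsilon^{1/k}$.

### 3.2 Implication of the theory: large weights in diagonal models

One might hope to avoid Theorem 1 by fitting the transfer function directly. With $n$ states, this does not help.

**Corollary 1.** *Let $n=k(k+1)/2$, and consider the pair (4) with $b=e_{00}$. Every diagonal system with $n$ states and error at most $\epsilon\le1/420$ has weight at least*
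$$\frac{(120\epsilon)^{1-k}}{1440\,n^{3/2}}.$$

The original system is $k$-stable and all its entries are $0$ or $1$. Its diagonal approximations of the same size must nevertheless produce bounded outputs by cancellation between terms of size $e^{\Omega(\sqrt n)}$.

## 4 Perturbing a commuting pair: a quantitative Motzkin–Taussky theorem

We now show that no pair is substantially worse than (4).

**Theorem 2.** *Let $n\ge2$, let $A_1,A_2\in\mathbb C^{n\times n}$ be commuting contractions, and let $0<\epsilon\le1$. There is a regular pair within Frobenius distance $\epsilon$ of $(A_1,A_2)$ whose spectral projectors satisfy*
$$\sum_{i=1}^n\|\Pi_i\|\le\Big(\frac{400n^4}\epsilon\Big)^{\sqrt{2n}+1}.$$

By (3), this gives the upper bound in (2). The exponent comes from interpolation. The projector $\Pi_i$ is obtained by applying to the pair a function that vanishes at all joint eigenvalues but one. For $n$ general points in $\mathbb C^2$, a polynomial of degree about $\sqrt{2n}$ is enough. The difficulty is to put the joint eigenvalues in quantitatively general position while staying on the singular variety of commuting pairs.

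We do so with three lemmas. They are proved in Appendix B and combined in Appendix C.

### 4.1 The cost of moving joint eigenvalues

Let $X=(A,B)$ be regular, and let $\xi=(\dot x_i,\dot y_i)_{i=1}^n$ be a velocity of its joint eigenvalues. A *lift* of $\xi$ is a pair of the form
$$P=\sum_i\dot x_i\Pi_i+[S,A],\qquad Q=\sum_i\dot y_i\Pi_i+[S,B],\qquad S\in\mathbb C^{n\times n}.$$
It is the derivative at $t=0$ of the following holomorphic curve of commuting pairs:
$$X(t)=e^{tS}\Big(\sum_i(x_i+t\dot x_i)\Pi_i,\ \sum_i(y_i+t\dot y_i)\Pi_i\Big)e^{-tS}.\tag{5}$$
The *cost* $|\xi|_X$ is the least Frobenius norm of a lift.

**Lemma 1.** *For every velocity $\xi$ there is a velocity $\xi'$ with $|\xi'|_X\le|\xi|_X$ and*
$$\sum_i(\dot x_i\dot y_i'-\dot y_i\dot x_i')=|\xi|_X^2.$$

For example, if $x_i-x_j$ is insensitive to commuting perturbations, then it is cheap to pull $y_i$ and $y_j$ apart while all other coordinates stay fixed. This holds however large the projectors are. The proof uses the quaternionic structure on pairs of matrices, which is familiar from hyperkähler quotients [15, 18].

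### 4.2 The perturbation as an optimization problem

To apply Lemma 1, we need a nearby pair at which many functions of the joint eigenvalues are insensitive at once. We find it by maximizing a plurisubharmonic function minus a quadratic penalty. The argument is in the spirit of the Ahlfors–Schwarz lemma.

**Lemma 2.** *Let $X_0$ be a commuting pair of matrices of norm at most $1/4$. Let $0<\delta\le1/4$ and $0<\theta<1$. Let $(F_\nu)$ be countably many holomorphic maps from $(\mathbb D^2)^n$ to Hilbert spaces, with $\|F_\nu\|\le1$ whenever all coordinates have modulus at most $1/2$. Let $c_\nu>0$ and $L\ge1$ satisfy $\sum_\nu c_\nu^{-2}\le L^2-1$. Assume that*
$$\psi=\sum_\nu c_\nu^{-2}\|F_\nu\|^{2\theta}$$
*is symmetric in $z_1,\dots,z_n$. Then there is a regular pair $X$ with $\|X-X_0\|_F<\delta$ such that, at its joint eigenvalues,*
$$\|dF_\nu(\xi)\|\le\frac{c_\nu L}{\theta\delta}\,\|F_\nu\|^{1-\theta}\,|\xi|_X\qquad\text{for all }\nu\text{ and }\xi.$$

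The bound involves neither the degree nor the curvature of the commuting variety. This is why the constants in Theorem 2 are explicit and uniform.

### 4.3 Estimating the spectral projectors

Let $H^2$ be the space of functions $f=\sum f_{st}x^sy^t$ on $\mathbb D^2$ with $\|f\|^2=\sum|f_{st}|^2<\infty$. The last lemma converts bounds on derivatives into a bound on interpolation. Its proof uses a Blaschke–Potapov product [20].

**Lemma 3.** *Let $z_*=(x_*,y_*)$ and $z_l=(x_l,y_l)$, $1\le l\le p$, be points of $\mathbb D^2$. Put*
$$\delta_q=\max\Big\{\frac{|\partial_y^qf(z_*)|}{q!}:\ f\in H^2,\ \|f\|\le1,\ f(z_1)=\dots=f(z_p)=0\Big\}.$$
*Then, for every integer $\mu\ge1$,*
$$\prod_{q=0}^{\mu-1}\delta_q\ge\prod_{l=1}^p\Big|\frac{x_*-x_l}{1-\bar x_lx_*}\Big|.$$

Theorem 2 also provides a counterpart to Corollary 1. Suppose that the pair is $R$-stable and $\|b\|\le1$, and apply the theorem with tolerance $\epsilon'=\epsilon/(6R^3)$. The perturbed pair is $2R$-stable, and each resolvent on the unit circle changes by at most $2R^2\epsilon'$. Taking $w_j=\Pi_jb$ gives a diagonal system with $n$ states, error at most $\epsilon$, and weight at most $(2400n^4R^3/\epsilon)^{\sqrt{2n}+1}$.

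## 5 Enlarging the state: polynomial weights in every dimension

At a fixed state size, approximate diagonalization can be expensive for two axes and impossible for three. The next theorem shows that both problems disappear when the diagonal system may be larger by a constant factor.

**Theorem 3.** *For each $d\ge1$ there is a constant $C_d$ with the following property. Let $A_1,\dots,A_d\in\mathbb C^{n\times n}$ commute and be $R$-stable, let $\|b\|\le1$, and let $0<\epsilon\le1$. Then there is a diagonal system with at most $C_dn$ states, error at most $\epsilon$, and weight at most $(2nR/\epsilon)^{C_d}$.*

The number of states does not depend on $R$ or $\epsilon$. By comparison, a product grid with $n$ modes per axis has $n^d$ states. An algebraic precedent for the linear count is Lech's inequality [16], which bounds the multiplicity of an ideal of colength $n$ in a regular local ring of dimension $d$ by $d!\,n$.

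The proof is in Appendix D. We write the transfer function as an integral over a joint pseudospectrum. We then show that holomorphic functions on this set are very close to a space of dimension $O(n)$, so that a quadrature rule with $O(n)$ nodes suffices.

## 6 Discussion

**Tensor decomposition.** The estimate (2) also measures the diverging components that make low-rank tensor approximation ill-posed [8]. Consider the tensor with slices $(I,A_1,A_2)$, where $A_1,A_2$ are commuting contractions. Theorem 2 approximates it by the $n$ rank-one terms $(1,x_i,y_i)\otimes\Pi_i$. For the pair (4), inequality (8) in Appendix A bounds from below the size of the terms in any approximation of rank $n$. For fixed $n$, the worst-case rate of divergence in this class is therefore $\epsilon^{-\sqrt{2n}+O(1)}$.

**Limitations.** Theorems 2 and 3 are existence results over $\mathbb C$, and we do not give efficient algorithms. At fixed $\epsilon$, the two bounds on $\log\kappa_2(n,\epsilon)$ differ by a factor of order $\log n$. The constant $C_d$ is large and has not been optimized. Finally, Corollary 1 concerns the whole state, as is appropriate when the readout is still to be trained. We do not know whether a single scalar kernel on two axes can always be approximated with $n$ states and polynomial weights.

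# Appendix

Appendix A proves the lower bounds of section 3. Appendix B proves the three lemmas of section 4, and Appendix C deduces Theorem 2 from them. Appendix D proves Theorem 3 and can be read independently. Auxiliary notation is local to each proof.

## A Proof of Theorem 1 and Corollary 1

We begin with an identity that is a case of Cayley's determinant of a complex [10, App. A]. Let $X,Y\in\mathbb C^{n\times n}$ commute, and let $U\in\mathbb C^{2n\times2n}$ be invertible. Define $n\times n$ blocks by
$$[X\ \ Y]\,U=[R_1\ \ R_2],\qquad U^{-1}\begin{bmatrix}Y\\-X\end{bmatrix}=\begin{bmatrix}C_1\\C_2\end{bmatrix}.$$
Then
$$\det R_1=(-1)^n\det U\,\det C_2.\tag{6}$$
To see this, let $M$ be the matrix with block rows $[X\ \ Y]$ and $[0\ \ I]U^{-1}$. We have
$$MU=\begin{bmatrix}R_1&R_2\\0&I\end{bmatrix},\qquad M\begin{bmatrix}I&Y\\0&-X\end{bmatrix}=\begin{bmatrix}X&0\\ *&C_2\end{bmatrix}.$$
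Taking determinants proves (6) when $X$ is invertible. The general case follows by replacing $X$ with $X-tI$ and letting $t\to0$.

*Proof of Theorem 1.* Write $A=A_1$, $B=A_2$, $X=\tilde A_1-xI$ and $Y=\tilde A_2$, where $|x|\le1/4$. Let $P$ be the orthogonal projector onto $\operatorname{span}\{e_{s0}:s<k\}$, and let $T$ be the one onto $\operatorname{span}\{e_{st}:s+t=k-1\}$. Put $e=e_{00}$ and $f=e_{k-1,0}$. Then
$$BB^*=I-P,\qquad B^*B=I-T,\qquad PB=BT=AT=0,\qquad f^*B=0.$$
It follows that
$$U_0=\begin{bmatrix}P&B\\B^*&-T\end{bmatrix}$$
is unitary and equal to its own inverse. Define $[N\ \ N']=[X\ \ Y]U_0$. Thus $N=XP+YB^*$ and $\|[N\ \ N']\|\le2$.

**An approximate left eigenvector.** Replace the column of $N$ indexed by $f$ with $e$, to obtain
$$N_0(x)=N(I-ff^*)+ef^*.$$
This matrix is within $|x|+2\epsilon\le1/2$ of the permutation matrix $AP+(I-P)+ef^*$. Hence the row vector $v(x)=f^*N_0(x)^{-1}$ is holomorphic for $|x|\le1/4$, and $\|v\|\le2$. From $vN_0=f^*$ we get
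$$ve=1,\qquad vN(I-ff^*)=0.\tag{7}$$
In particular, $\|v\|\ge1$. For $\eta\in\mathbb C^n$ with $\|\eta\|\le1$, define
$$h_\eta(x)=v(x)(Nf+N'\eta).$$
Then $|h_\eta|\le4\sqrt2<6$ for $|x|\le1/4$.

**The function $h_\eta$ has $k$ small zeros.** The matrices $N+N'\eta f^*$ and $N_0$ differ only in the column indexed by $f$. By Cramer's rule,
$$h_\eta=\frac{\det(N+N'\eta f^*)}{\det N_0}.$$
Apply (6) with $U=U_0\begin{bmatrix}I&0\\\eta f^*&I\end{bmatrix}$. Then $R_1=N+N'\eta f^*$, and
$$C_2=B^*Y+TX-\eta f^*(PY-BX)=B^*Y+TX-\eta f^*Y.$$
So $h_\eta=\pm\det C_2/\det N_0$. We split $C_2=C^0(x)+\Delta$, where
$$C^0(x)=I-T+TA-xT,\qquad\Delta=(B^*-\eta f^*)(\tilde A_2-B)+T(\tilde A_1-A).$$
Here $\|\Delta\|\le3\epsilon$. Since $AT=0$, the block forms with respect to $\operatorname{ran}(I-T)\oplus\operatorname{ran}T$ are
$$C^0(x)=\begin{bmatrix}I&0\\TA&-xI_k\end{bmatrix},\qquad C^0(x)^{-1}=\begin{bmatrix}I&0\\x^{-1}TA&-x^{-1}I_k\end{bmatrix}.$$
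Therefore $\det C^0(x)=(-x)^k$ and $\|C^0(x)^{-1}\|\le2/|x|$. On the circle $|x|=7\epsilon$, the matrix $C^0(x)+t\Delta$ is invertible for all $t\in[0,1]$. By the argument principle, $h_\eta$ has $k$ zeros $a_1,\dots,a_k$ in $|x|<7\epsilon$, counted with multiplicity.

**Conclusion.** On $|x|=1/4$ we have $|x-a_l|\ge1/5$. The maximum principle for $h_\eta(x)/\prod_l(x-a_l)$ gives
$$|h_\eta(x)|\le6\cdot5^k(8\epsilon)^k=6(40\epsilon)^k\qquad\text{for }|x|\le\epsilon.$$
Now $vNf=h_0$ and $vN'\eta=(h_\eta-h_{-\eta})/2$. Together with (7), this yields
$$\|vX\|\le\|v[X\ \ Y]\|=\|v[N\ \ N']\|\le6\sqrt2\,(40\epsilon)^k.$$
As $\|v\|\ge1$, the first claim follows.

By comparing areas, some $x$ with $|x|\le\epsilon$ is at distance at least $\epsilon/(2\sqrt n)$ from every eigenvalue of $\tilde A_1$. If $V$ diagonalizes $\tilde A_1$, then
$$\frac1{9(40\epsilon)^k}\le\|(\tilde A_1-xI)^{-1}\|\le\frac{2\sqrt n\,\kappa(V)}\epsilon.$$
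This is the second claim. ∎

*Proof of Corollary 1.* We first record a consequence of Theorem 1 that holds for every $n$. Let $W,Z\in\mathbb C^{n\times n}$, let $\Lambda_1,\Lambda_2$ be diagonal, and suppose that
$$\|WZ-I\|\le\epsilon,\qquad\|W\Lambda_iZ-A_i\|\le\epsilon\quad(i=1,2),$$
where $\epsilon\le1/420$. The matrices $W\Lambda_iW^{-1}=(W\Lambda_iZ)(WZ)^{-1}$ commute, and they are within $2\epsilon/(1-\epsilon)\le3\epsilon$ of the $A_i$. Also $\|W^{-1}\|\le2\|Z\|$. Theorem 1 therefore gives
$$\|W\|\|Z\|\ge\frac{(120\epsilon)^{1-k}}{1440\sqrt n}.\tag{8}$$

Now take a diagonal system with modes $(x_j,y_j)$, readout $W$, and error at most $\epsilon$. By Parseval's identity,
$$\sum_{s,t\ge0}\Big\|e_{st}-\sum_jx_j^sy_j^tw_j\Big\|^2\le\epsilon^2.$$
Hence the hypotheses of (8) hold with $Z=(x_j^sy_j^t)_{j,\ s+t<k}$, $\Lambda_1=\operatorname{diag}(x_j)$ and $\Lambda_2=\operatorname{diag}(y_j)$. The corollary follows from $\|Z\|\le n$ and $\|W\|\le\sum_j\|w_j\|$. ∎

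## B Proof of the lemmas in section 4

*Proof of Lemma 1.* We first show that the lifts are exactly the solutions of
$$[P,B]+[A,Q]=0.\tag{9}$$
Every lift satisfies (9), as one sees by differentiating the commutator along (5). Conversely, in the common eigenbasis, (9) reads
$$(y_j-y_i)P_{ij}=(x_j-x_i)Q_{ij}.$$
For $i\ne j$, put $S_{ij}=P_{ij}/(x_j-x_i)$. Then $P_{ij}=S_{ij}(x_j-x_i)$ and $Q_{ij}=S_{ij}(y_j-y_i)$. So $(P,Q)$ is a lift of the velocity $(P_{ii},Q_{ii})_i$.

If $(P,Q)$ and $(P',Q')$ are lifts of $\xi$ and $\xi'$, these formulas give $P_{ij}Q'_{ji}=Q_{ij}P'_{ji}$ for $i\ne j$. The trace does not depend on the basis, so
$$\operatorname{tr}(PQ'-QP')=\sum_i(\dot x_i\dot y_i'-\dot y_i\dot x_i').\tag{10}$$

Return to the original basis, and let $(P,Q)$ be the lift of $\xi$ of least norm. It is orthogonal to every pair $([S,A],[S,B])$, which means that
$$[A,P^*]+[B,Q^*]=0.$$
This is equation (9) for $(P',Q')=(-Q^*,P^*)$. Thus $(P',Q')$ lifts some velocity $\xi'$, and $|\xi'|_X\le\|(P',Q')\|_F=|\xi|_X$. For this choice, the left side of (10) equals $\|P\|_F^2+\|Q\|_F^2=|\xi|_X^2$. ∎

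*Proof of Lemma 2.* Put $N=L^2/\delta^2$. On the regular pairs with $\|X-X_0\|_F\le\delta$, consider
$$\Psi(X)=\psi(z_1,\dots,z_n)+\tau\sum_{i\ne j}\log|x_i-x_j|-N\|X-X_0\|_F^2,$$
where $\tau>0$. All eigenvalues in this ball have modulus at most $1/2$. Hence the series $\psi$ converges uniformly, $0\le\psi\le L^2-1$, and the logarithms are nonpositive. Since $\psi$ is symmetric, $\Psi$ is well defined and continuous.

By the Motzkin–Taussky theorem, there is a regular pair $X_1$ with $N\|X_1-X_0\|_F^2<1/2$. Fix $\tau$ so small that $\Psi(X_1)>-1$. The commuting pairs in the closed ball form a compact set, and $\Psi$ tends to $-\infty$ at its nonregular points. So $\Psi$ attains its maximum at a regular pair $X$. From $\Psi(X)>-1$ we get $N\|X-X_0\|_F^2<L^2$, that is, $\|X-X_0\|_F<\delta$.

Fix $\xi$, and take the curve (5) that belongs to its least lift. For small $t$, this curve stays regular and inside the ball. For a function $g$ of $t$, let $m_\rho(g)$ be its mean over $|t|=\rho$ minus $g(0)$. We have the following facts for small $\rho$.

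- By maximality, $m_\rho(\Psi)\le0$.
- The logarithmic term is harmonic in $t$, so it contributes zero.
- Each $\|F_\nu\|^{2\theta}$ is subharmonic in $t$, so it contributes a nonnegative amount.
- The power series of $X(t)$ gives $m_\rho(\|X(t)-X_0\|_F^2)=\rho^2|\xi|_X^2+O(\rho^4)$.

Consequently, for each $F=F_\nu$,
$$m_\rho(\|F\|^{2\theta})\le c_\nu^2N\rho^2|\xi|_X^2+O(\rho^4).\tag{11}$$
Write $F'=dF(\xi)$. If $F\ne0$ at $t=0$, the left side of (11) divided by $\rho^2$ tends to
$$\partial_t\bar\partial_t\|F\|^{2\theta}=\theta\|F\|^{2\theta-2}\|F'\|^2-\theta(1-\theta)\|F\|^{2\theta-4}|\langle F',F\rangle|^2\ \ge\ \theta^2\|F\|^{2\theta-2}\|F'\|^2.$$
This gives the stated bound. If $F=0$ at $t=0$, the left side of (11) is $\rho^{2\theta}(\|F'\|^{2\theta}+o(1))$. Since $\theta<1$, this forces $F'=0$, and the bound holds again. ∎

*Proof of Lemma 3.* Let $u(y)=(1,y,\dots,y^{\mu-1})$ be a row vector, and let $\beta_l(x)=(x-x_l)/(1-\bar x_lx)$. We define $\mu\times\mu$ matrices
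$$\Theta_l(x)=I-P_l+\beta_l(x)P_l,\qquad l=1,\dots,p,$$
one after another. Here $P_l$ is a rank-one orthogonal projector chosen so that
$$u(y_l)\,\Theta_1(x_l)\cdots\Theta_{l-1}(x_l)\,(I-P_l)=0.$$
The product $\Theta=\Theta_1\cdots\Theta_p$ is unitary for $|x|=1$. It satisfies $u(y_l)\Theta(x_l)=0$ for all $l$, and $\det\Theta=\prod_l\beta_l$.

For any unit vector $c$, the function $u(y)\Theta(x)c$ thus has norm one in $H^2$ and vanishes at $z_1,\dots,z_p$. Let $J$ be the matrix with rows $u^{(q)}(y_*)/q!$ for $0\le q<\mu$. By the definition of $\delta_q$, row $q$ of $J\Theta(x_*)$ has norm at most $\delta_q$. Since $J$ is triangular with unit diagonal, Hadamard's inequality gives
$$\prod_l|\beta_l(x_*)|=|\det(J\Theta(x_*))|\le\prod_{q<\mu}\delta_q.\qquad∎$$

## C Proof of Theorem 2

We apply Lemma 2 to $X_0=(A_1/4,A_2/4)$ with $\delta=\epsilon/4$. Multiplying the resulting pair by $4$ does not change its projectors. Set
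$$E=\frac{64n^4}\epsilon,\qquad D=E^{1+1/(2n)},\qquad\theta=\frac1{4n^2\log_2D},\qquad L=2n.$$
Since $\log_2t\le0.54\,t$ for $t>0$, we have
$$\log_2D=(2n+1)\log_2E^{1/(2n)}\le2nE^{1/(2n)}.$$
It follows that
$$\frac L{\theta\delta}=\frac{32n^3\log_2D}\epsilon\le D,\qquad D^{4n^2\theta}=2.\tag{12}$$

**The family of functions.** For $z=(x,y)\in\mathbb D^2$, let
$$e_q(z)=\frac1{q!}\,\partial_y^q\,(x^sy^t)_{s,t\ge0}\in\ell^2.$$
For $|x|,|y|\le1/2$ we have $\|e_0(z)\|\le4/3$. The identity $\sum_t\binom tq2^{q-t}=2^{q+1}$ also gives $\|e_q(z)\|\le2^{q+2}/\sqrt3$. For $i\ne j$ and $q\ge0$, define
$$F_{ijq}=2^{-n-q}\,e_q(z_i)\wedge\bigwedge_{l\ne i,j}e_0(z_l).$$
The norm of a wedge product is the volume spanned by its factors. Hence $\|F_{ijq}\|\le1$ when all coordinates have modulus at most $1/2$. Note that $F_{ijq}$ does not depend on $z_j$, and that
$$\partial_{y_i}F_{ijq}=2(q+1)F_{ij,q+1}.\tag{13}$$

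Our family consists of all the $x_i-x_j$ and all the $y_i$, with $c_\nu=1$, and all the $F_{ijq}$, with $c_\nu=q+1$. The corresponding $\psi$ is symmetric, and $\sum c_\nu^{-2}\le3n^2\le L^2-1$. By Lemma 2 and (12), there is a regular pair $X=(A,B)$ within $\delta$ of $X_0$ at which
$$\|dF_\nu(\xi)\|\le c_\nu D\,\|F_\nu\|^{1-\theta}|\xi|_X\qquad\text{for all }\nu\text{ and }\xi.\tag{14}$$
This pair satisfies $\|A\|,\|B\|\le1/2$.

**The eigenvalues are separated.** Fix $i\ne j$ and put $\gamma=|x_i-x_j|\in(0,1]$. Let $\xi$ be the velocity with $\dot y_i=1$, $\dot y_j=-1$, and all other components zero. Take $\xi'$ from Lemma 1. Applying (14) to $x_i-x_j$ gives
$$|\xi|_X^2=|\dot x_i'-\dot x_j'|\le D\gamma^{1-\theta}|\xi'|_X\le D\gamma^{1-\theta}|\xi|_X.$$
Applying (14) to $y_i$ gives $1\le D|\xi|_X$. Hence $1\le D^2\gamma^{1-\theta}$. As $\theta\le1/2$, we get $\gamma\ge D^{-4}$, and then $\gamma^{-\theta}\le2$ by (12). Therefore
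$$|\xi|_X\le2D\gamma,\qquad\lambda:=4D^2\gamma\ge2.\tag{15}$$

The bound $|x_i-x_j|\ge D^{-4}$ holds for all $i\ne j$. By Lemma 3 with $\mu=1$, each $e_0(z_l)$ is at distance at least $(D^{-4}/2)^p$ from the span of any $p$ of the others. A volume is a product of successive distances, so
$$\|F_{ij0}\|\ge2^{-n}(D^{-4}/2)^{n^2/2}\ge D^{-4n^2}.$$
By (12), this gives
$$\|F_{ij0}\|^{-\theta}\le2.\tag{16}$$

**The derivatives grow slowly.** Abbreviate $F_q=F_{ijq}$. Since $F_q$ does not depend on $z_j$, equation (13) gives $dF_q(\xi)=2(q+1)F_{q+1}$. By (14) and (15),
$$\|F_{q+1}\|\le\frac\lambda4\|F_q\|^{1-\theta}.$$
Using $\lambda/2\ge1$ and (16), we obtain by induction
$$\|F_q\|\le(\lambda/2)^q\|F_0\|\qquad(q\ge0).$$
Let $\delta_q$ be as in Lemma 3, with $z_*=z_i$ and the $n-2$ points $z_l$, $l\ne i,j$. By duality, $\delta_q$ is the distance from $e_q(z_i)$ to the span of these $e_0(z_l)$. Hence
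$$\delta_q/\delta_0=2^q\|F_q\|/\|F_0\|\le\lambda^q.\tag{17}$$

**The projectors are bounded.** Given $i$, now choose $j\ne i$ to minimize $|x_i-x_j|$. Each factor on the right side of Lemma 3 is then at least $\gamma/2$. By (17),
$$\delta_0^\mu\,\lambda^{\mu(\mu-1)/2}\ge(\gamma/2)^{n-2}\qquad\text{for all }\mu\ge1.$$
Put $\alpha=\log(2/\gamma)>0$ and $\beta=\log\lambda>0$, and choose
$$\mu=\max\Big\{1,\Big\lceil\sqrt{2(n-2)\alpha/\beta}\,\Big\rceil\Big\}.$$
Then
$$\log\frac1{\delta_0}\le\frac{(n-2)\alpha}\mu+\frac{(\mu-1)\beta}2\le\sqrt{2(n-2)\alpha\beta}.$$

Let $f$ attain the maximum that defines $\delta_0$. By Cauchy–Schwarz, $\|f(A,B)\|\le\sum|f_{st}|2^{-s-t}\le4/3$. The function $(x-x_j)f(x,y)$ vanishes at every joint eigenvalue except $z_i$, so
$$\Pi_i=\frac{(A-x_jI)f(A,B)}{(x_i-x_j)f(z_i)}.$$
Since $\|A-x_jI\|\le1$, we obtain
$$\log\|\Pi_i\|\le\alpha+\sqrt{2(n-2)\alpha\beta}.$$

The sum $\alpha+\beta=\log(8D^2)$ does not depend on $\gamma$. We may therefore write $\alpha=(1+s)h$ and $\beta=(1-s)h$, with $h=\log(\sqrt8D)$ and $|s|<1$. By Cauchy–Schwarz again,
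$$\log\|\Pi_i\|\le h\Big(1+s+\sqrt{2n-4}\,\sqrt{1-s^2}\Big)\le h\big(1+\sqrt{2n-3}\big).$$

For $n\ge2$, we have
$$\frac{1+\sqrt{2n-3}}{2n}\le\frac3{2\sqrt{2n}}\le\sqrt{2n}-\sqrt{2n-3}.$$
Thus $D^{1+\sqrt{2n-3}}\le E^{1+\sqrt{2n}}$, and $\|\Pi_i\|\le(3E)^{1+\sqrt{2n}}$. Finally, $n\le2^{1+\sqrt{2n}}$, so
$$\sum_i\|\Pi_i\|\le(6E)^{1+\sqrt{2n}}\le\Big(\frac{400n^4}\epsilon\Big)^{1+\sqrt{2n}}.\qquad∎$$

## D Proof of Theorem 3

We use Waelbroeck's integral formula for the holomorphic functional calculus [4, Ch. I, §4], which we now state. Let $a_1,\dots,a_d$ belong to a commutative unital Banach algebra $\mathcal A$. Let $v_0,\dots,v_d:\mathbb C^d\to\mathcal A$ be smooth, with $v_0$ compactly supported and
$$v_0(\zeta)+\sum_{i=1}^d(\zeta_i-a_i)v_i(\zeta)=1.\tag{18}$$
Then the form $\sigma=dv_1\wedge d\zeta_1\wedge\dots\wedge dv_d\wedge d\zeta_d$ is supported in $\operatorname{supp}v_0$. For every $g$ holomorphic near this set,
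$$g(a)=\frac{d!}{(2\pi\mathrm i)^d}\int g\,\sigma.\tag{19}$$

*Proof of Theorem 3.* The letter $P$ denotes a quantity of the form $(2nR)^C$, where $C$ depends only on $d$ and may change from line to line.

We may assume that $b\ne0$. Restrict $A=(A_1,\dots,A_d)$ to the invariant subspace generated by $b$. This preserves $R$-stability, and $f(A)b=0$ now implies $f(A)=0$. Put $r=1-1/(2R)$. By a Neumann series, the resolvents have norm at most $2R$ for $|\zeta|\ge r$. Cauchy's formula then gives
$$\|f(A)\|\le(2R)^d\max_{|z_1|,\dots,|z_d|\le r}|f(z)|.\tag{20}$$

Let $\mu$ be normalized Lebesgue measure on $\mathbb D^d$, and let
$$K(z,\zeta)=\prod_i(1-z_i\bar\zeta_i)^{-2}.$$
For an integer $M\ge1$, let $H_M$ be the space of holomorphic functions that are square integrable for
$$d\mu_M=(2M-1)^dK(z,z)^{1-M}d\mu.$$
This weighted Bergman space has reproducing kernel $K^M$.

The subspace $\mathcal I=\{f\in H_1:f(A)=0\}$ is closed. It is the kernel of $f\mapsto f(A)b$, so its codimension is at most $n$. Let $K_{\mathcal I}$ be its reproducing kernel, and put $\varphi(z)=K_{\mathcal I}(z,z)$. Then
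$$\int\big(K(z,z)-\varphi(z)\big)\,d\mu=\operatorname{codim}\mathcal I\le n.\tag{21}$$
For a parameter $0<\eta\le1/2$, define $\Omega=\{z\in\mathbb D^d:\varphi(z)\le\eta^2\}$.

**The set $\Omega$ stays away from the boundary.** Let $\beta_i$ be the Blaschke product whose zeros are the eigenvalues $\lambda$ of $A_i$, with multiplicity. By the Cayley–Hamilton theorem, $\beta_i(z_i)$ belongs to $\mathcal I$. Its norm is at most one, so $\varphi(z)\ge|\beta_i(z_i)|^2$. Since $|\lambda|\le r$,
$$1-|\beta_i(z_i)|^2\le\sum_\lambda\frac{(1-|\lambda|^2)(1-|z_i|^2)}{|1-\bar\lambda z_i|^2}\le4nR\,(1-|z_i|^2).$$
Hence $1-|z_i|^2\ge3/(16nR)$ on $\Omega$. In particular, $\Omega$ is compact.

**An integral over $\Omega$.** Let $\partial_i$ denote differentiation in the $i$th coordinate of the first argument, and define
$$h_i(z,\zeta)=\int_0^1(\partial_iK_{\mathcal I})\big(z+t(\zeta-z),\zeta\big)\,dt.$$
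Then $\varphi(\zeta)-K_{\mathcal I}(z,\zeta)=\sum_i(\zeta_i-z_i)h_i(z,\zeta)$. Since $K_{\mathcal I}(\cdot,\zeta)\in\mathcal I$, substituting $z=A$ gives
$$\varphi(\zeta)I=\sum_i(\zeta_iI-A_i)\,h_i(A,\zeta).$$
Fix a smooth function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The functions
$$v_0=\chi(\varphi/\eta^2)I,\qquad v_i=\frac{1-\chi(\varphi/\eta^2)}\varphi\,h_i(A,\cdot)$$
satisfy (18) on $\mathbb D^d$, in the algebra generated by the $A_i$, and $\operatorname{supp}v_0\subset\Omega$. Outside the closed polydisk of radius $r$, some $\zeta_iI-A_i$ is invertible. A partition of unity therefore gives a solution of (18) on all of $\mathbb C^d$, with the same $v_0$ and the same $v_i$ near $\Omega$.

The kernel $K_{\mathcal I}$ is holomorphic in $(z,\bar\zeta)$, and $|K_{\mathcal I}(z,\zeta)|^2\le K(z,z)K(\zeta,\zeta)$. By Cauchy's estimates, (20), and the previous step, the functions $\varphi$ and $h_i(A,\cdot)$ and their first derivatives are at most $P$ on $\Omega$. So $\|dv_i\|\le P\eta^{-4}$ there.

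Applying (19) to the vector $b$, we obtain a $\mathbb C^n$-valued measure $\nu$ on $\Omega$ such that
$$g(A)b=\int_\Omega g\,d\nu,\qquad|\nu|(\Omega)\le P\eta^{-4d},\tag{22}$$
for all $g$ holomorphic on $\mathbb D^d$. Here $|\nu|$ is the total variation.

**A space of dimension $O(n)$.** Take $M=4d+1$, and write $k_\zeta=K(\cdot,\zeta)^M\in H_M$. The kernels $K_{\mathcal I}$ and $K-K_{\mathcal I}$ are positive semidefinite. By the Schur product theorem, so are $K_{\mathcal I}^M$ and $K^M-K_{\mathcal I}^M$. Hence there is an operator $0\le T\le I$ on $H_M$ with
$$\langle Tk_\zeta,k_z\rangle=K_{\mathcal I}(z,\zeta)^M.$$
Using $s^M-t^M\le Ms^{M-1}(s-t)$ for $0\le t\le s$, and then (21), we find
$$\operatorname{tr}(I-T)=\int\big(K(z,z)^M-\varphi(z)^M\big)\,d\mu_M\le M(2M-1)^dn.$$
The spectral subspace $\mathcal S$ of $T$ for the interval $[0,1/2)$ thus has dimension at most $2M(2M-1)^dn$.

Every $g\perp\mathcal S$ can be written as $T^{1/2}g'$ with $\|g'\|\le\sqrt2\|g\|$. For such $g$ and for $\zeta\in\Omega$,
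$$|g(\zeta)|=|\langle g',T^{1/2}k_\zeta\rangle|\le\sqrt2\,\|g\|\,\varphi(\zeta)^{M/2}\le\sqrt2\,\eta^M\|g\|.\tag{23}$$

**Quadrature.** Let $s_1,\dots,s_m$ be a basis for the restrictions to $\Omega$ of the functions in $\mathcal S$. Then $m\le2M(2M-1)^dn$. Choose Fekete points $z_1,\dots,z_m\in\Omega$, that is, points maximizing $|\det(s_l(z_j))|$. By Cramer's rule, there are continuous functions $\ell_j$ on $\Omega$ with $|\ell_j|\le1$ and
$$s=\sum_js(z_j)\ell_j\quad\text{on }\Omega,\qquad\text{for all }s\in\mathcal S.$$
Define $w_j=\int\ell_j\,d\nu$. By (22), $\sum_j\|w_j\|\le P\eta^{-4d}$.

For any $g\in H_M$, the component of $g$ in $\mathcal S$ cancels from $g-\sum_jg(z_j)\ell_j$. Therefore (22) and (23) give
$$\Big\|g(A)b-\sum_jw_jg(z_j)\Big\|\le P\eta^{-4d}(1+m)\sqrt2\,\eta^M\|g\|\le P\eta\,\|g\|.$$

Finally, take $g(z)=\prod_i(1-\omega_iz_i)^{-1}$ with $\omega\in\overline{\mathbb D}^d$. Then $|g(z)|^2\le4^dK(z,z)$. Since $M\ge2$ and $K(z,z)\ge1$, this gives $\|g\|^2\le4^d(2M-1)^d$. The diagonal system with modes $z_j$ and readout vectors $w_j$ thus has error at most $P\eta$. Fix $P\ge2$ for which this last bound holds, and choose $\eta=\epsilon/P$. The error is then at most $\epsilon$, and the weight is at most $(2nR/\epsilon)^{C_d}$ for a suitable $C_d$. ∎
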